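# The Darmois–Skitovich Theorem without Invertibility and Causal Discovery among Confounded Random Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery with the Linear Non-Gaussian Acyclic Model (LiNGAM) rests on the Darmois–Skitovich theorem. The known version for random functions requires invertible operators, whereas the integral operators of functional data analysis are compact and never invertible. We determine what holds when the operators are only injective, and find that the answer depends on the tails of the distributions. The Darmois–Skitovich theorem holds if the sources have an exponential moment, and fails under every subexponential moment condition. If the observed functions have tails lighter than Poisson, non-Gaussianity identifies all ancestral relations, even with feedback and an unknown number of function-valued hidden confounders. This threshold is also exact: there is a single distribution with Poisson tails that is generated by every directed acyclic graph, using two hidden confounders. Neither failure occurs for scalar variables. For light tails, we give a consistent procedure that uses no regression and no basis truncation.

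## 1 Introduction

When two signals vary together, one may drive the other, or both may follow a third signal that was not recorded. For linearly related scalar variables, non-Gaussianity separates these explanations. It identifies the whole model when there are no hidden variables (Shimizu et al., 2006). With hidden variables and a faithfulness condition, it still identifies which observed variables are ancestors of which (Hoyer et al., 2008; Salehkaleybar et al., 2020). These results need no assumption on the tails.

They derive from the Darmois–Skitovich (D-S) theorem and its relatives. The theorem says that two independent linear forms in independent sources cannot share a non-Gaussian source. Ghurye and Olkin (1962) proved it for random vectors, and Krakowiak (1985) and Myronyuk (2008) for Banach spaces. In each case the coefficients are invertible.

Yang, Lee, Zhang and Suzuki (2024) used the Banach space version to extend LiNGAM to random functions, with brain connectivity as the motivating application. Their Func-LiNGAM leaves two gaps. First, its identifiability theorem assumes an invertible operator and its procedure assumes a compact one, and in infinite dimensions no operator is both. Second, it excludes hidden common causes, although an unrecorded brain region is itself a random function that may act on the recorded ones. The natural replacement for invertibility is injectivity, which holds for integration, Gaussian smoothing and the solution operators of linear differential equations. This paper asks whether non-Gaussianity still reveals causal structure in that setting.

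Other studies of directed functional models include the structural equation model of Lee and Li (2022) and the Bayesian networks of Zhou et al. (2023). Roy et al. (2023) allow disjoint cycles, with finite-rank operators and no confounders. Li and Tan (2026) order functions by conditional covariance operators. Ni (2026) surveys the area. For scalar variables, Dai et al. (2026) characterize equivalence under both cycles and hidden variables. To our knowledge, earlier work covers neither the D-S theorem for injective operators nor identifiability under function-valued confounders. **The contributions are the following.**

- We prove the D-S theorem for injective operators when the sources have an exponential moment (Theorem 5). It fails, already for two sources, under any subexponential moment condition (Theorem 9).
- For data with tails lighter than Poisson, we identify the ancestral relations and the confounding pattern, allowing feedback and any finite number of hidden functions. In acyclic models, a graphical condition also identifies the operators (Theorem 6).
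- We construct one distribution with Poisson tails that is generated by every acyclic graph. If the tails of the confounders are unrestricted, the same happens for every distribution of the noise scores (Theorem 11).
- We give a consistent procedure for the causal order under hidden confounding (Theorem 12).

Section 2 collects the background. Section 3 proves the positive results, and Section 4 shows that their tail conditions are sharp. Section 5 presents the procedure, and Section 6 concludes.

## 2 Background

### 2.1 LiNGAM and the Darmois–Skitovich Theorem

DirectLiNGAM (Shimizu et al., 2011) and Func-LiNGAM declare a variable exogenous when it is independent of the residuals from regressing the others on it. For scalars, such tests also detect confounding (Tashiro et al., 2014). The justification is the following result.

**Proposition 1 (Darmois, 1953; Skitovich, 1954; Krakowiak, 1985; Myronyuk, 2008).** *Let $\xi_1,\dots,\xi_m$ be independent random elements of a separable Hilbert space, and let $A_k,B_k$ be invertible bounded operators. If $\sum_kA_k\xi_k$ and $\sum_kB_k\xi_k$ are independent, then every $\xi_k$ is Gaussian.*

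The usual proof eliminates source $k$ by solving $B_k^*v=-A_k^*u$ for $v$. For injective compact operators, this equation may have no solution other than $u=v=0$, so a different argument is needed.

### 2.2 Hilbert Spaces and Random Functions

All Hilbert spaces are real and separable, and all operators are bounded and linear. An operator $A$ is injective exactly when $A^*$ has dense range. A *random function* is a random element $\xi$ of a Hilbert space, and its *projections* are the variables $\langle u,\xi\rangle$. It is Gaussian if all its projections are, where constants count as Gaussian.

We use two standard facts. The first holds because limits of Gaussian variables are Gaussian. The second is the uniqueness theorem for Fourier transforms.

- **(F1)** If $A$ is injective and $A\xi$ is Gaussian, then $\xi$ is Gaussian.
- **(F2)** For an integrable complex variable $Y$, we have $\mathbb E[Y\mid\xi]=0$ almost surely if and only if $\mathbb E[Ye^{\mathrm i\langle v,\xi\rangle}]=0$ for all $v$.

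### 2.3 Tails and Transforms

Call a real variable $X$ **light** if
$$\log\mathbb E e^{t|X|}=O(e^{\gamma t})\quad\text{as }t\to\infty,\qquad\text{for every }\gamma>0 .$$
Equivalently, for every $C$ we have $\mathbb P(|X|>x)\le e^{-Cx\log x}$ for large $x$. A random function is light if all its projections are. Bounded variables, finite Gaussian mixtures and variables with tails $e^{-x^{\alpha}}$, $\alpha>1$, are light. A Poisson variable is not.

If $X=X_1+X_2$ with independent summands and $\mathbb P(|X_2|\le r)\ge1/2$, then $\mathbb Ee^{t|X_1|}\le2e^{tr}\mathbb Ee^{t|X|}$. Hence independent summands inherit lightness, and they inherit the finiteness of all exponential moments.

**Proposition 2 (Ostrovskii; see Linnik and Ostrovskii, 1977, and Eremenko and Fryntov, 2021).** *If $X$ is light and the entire function $z\mapsto\mathbb Ee^{zX}$ has no zero in $\mathbb C$, then $X$ is Gaussian.*

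For a finite signed measure $\rho$ on $\mathbb R^d$, write $\hat\rho$ for its Fourier transform, $|\rho|$ for its variation and $\|\rho\|$ for the mass of $|\rho|$. Put $\exp(\rho)=\sum_{k\ge0}\rho^{*k}/k!$. This measure has transform $e^{\hat\rho}$, and $\exp$ commutes with taking images under linear maps.

**Proposition 3 (local Wiener–Lévy theorem; see Rudin, 1962, Chapter 6).** *Let $\phi$ be a characteristic function on $\mathbb R^d$ with no zero on a compact convex symmetric set $K$. There is a finite real signed measure $\lambda$ with $\hat\lambda=\log\phi$ on $K$, where the logarithm is continuous and vanishes at $0$.*

## 3 Extension to Non-Invertible Operators and Hidden Functions

Throughout this section we consider mixtures
$$f_i=\sum_{k=1}^mA_{ik}\xi_k\in\mathscr H_i,\qquad i=1,\dots,p, \tag{1}$$
where the sources $\xi_k$ are independent random functions and **each $A_{ik}$ is zero or injective**. The *reach* of source $k$ is $S_k=\{i:A_{ik}\ne0\}$. We write $f=(f_1,\dots,f_p)=\sum_kA_k\xi_k$. For $R\subseteq\{1,\dots,p\}$, we write $f_R$ and $A_{Rk}$ for the parts indexed by $R$.

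### 3.1 Zeros of Conditional Generating Functions

Conditioning on $f_R$ removes exactly those zeros of a moment generating function that come from sources reaching $R$.

**Lemma 4.** *Suppose that every projection of $f$ has all exponential moments. Fix $u\in\bigoplus_i\mathscr H_i$ and $z_0\in\mathbb C$. Put $X=\langle u,f\rangle$ and $a_k=\langle u,A_k\xi_k\rangle$. Let $m_k\ge0$ be the order of vanishing of $z\mapsto\mathbb Ee^{za_k}$ at $z_0$. Let $m(R)$ be the least $n\ge0$ for which $\mathbb E[X^ne^{z_0X}\mid f_R]$ is not almost surely zero. Then*
$$m(R)=\sum_{k:\ S_k\cap R=\emptyset}m_k. \tag{2}$$

**Proof.** By independence,
$$\Phi(z,v):=\mathbb Ee^{zX+\mathrm i\langle v,f_R\rangle}=\prod_k\Phi_k(z,v),\qquad\Phi_k(z,v)=\mathbb Ee^{za_k+\mathrm i\langle A_{Rk}^*v,\xi_k\rangle}.$$
By (F2), $m(R)$ is the minimum over $v$ of the order of $\Phi(\cdot,v)$ at $z_0$. If $S_k\cap R=\emptyset$, the factor $\Phi_k$ does not depend on $v$ and has order $m_k$. It remains to find one $v$ at which none of the other factors $\Phi_k(z_0,v)$ vanishes.

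Let $S_k\cap R\neq\emptyset$. The function $w\mapsto\mathbb Ee^{z_0a_k+\mathrm i\langle w,\xi_k\rangle}$ is continuous, and it is positive at $w=-(\operatorname{Im}z_0)A_k^*u$. Since $A_{Rk}^*$ has dense range, $\Phi_k(z_0,v_k)\ne0$ for some $v_k$.

Restrict $v$ to the finite-dimensional span of these vectors $v_k$. There each of the functions $\Phi_k(z_0,\cdot)$ is real analytic, by the moment assumption, and is not identically zero. Hence their product is not identically zero. ∎

### 3.2 Darmois–Skitovich for Injective Operators

**Theorem 5.** *Let $\xi_1,\dots,\xi_m$ be independent random functions with $\mathbb Ee^{\varepsilon\|\xi_k\|}<\infty$ for some $\varepsilon>0$. Let each of $A_k,B_k$ be zero or injective. If $L_1=\sum_kA_k\xi_k$ and $L_2=\sum_kB_k\xi_k$ are independent, then every $\xi_k$ with $A_k\ne0$ and $B_k\ne0$ is Gaussian.*

**Proof.** Given $u$ and $v$, put $a_k=\langle u,A_k\xi_k\rangle$, $b_k=\langle v,B_k\xi_k\rangle$ and $M_k(s,t)=\mathbb Ee^{sa_k+tb_k}$. For real $s,t$, independence gives the following identity in $(0,\infty]$:
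$$\prod_kM_k(s,t)=\prod_kM_k(s,0)\,M_k(0,t). \tag{3}$$
Near the origin all factors are finite, and those with $A_k=0$ or $B_k=0$ cancel. A moment generating function near the origin determines the distribution. So the two forms remain independent after these sources are deleted, and we may assume that all the operators are injective.

*Step 1: the variables $a_k$ and $b_k$ have all exponential moments.* Fix $u$ and let
$$s_0=\sup\{s\ge0:M_k(s,0)<\infty\text{ for all }k\}>0.$$
Suppose that $s_0<\infty$, and pick $k$ with $M_k(s,0)=\infty$ for all $s>s_0$. Choose $v$ with $\|A_k^*u-B_k^*v\|\le\varepsilon/(4s_0)$, so that $\mathbb Ee^{4s_0|a_k-b_k|}<\infty$. Then choose $t\in(0,s_0)$ with $M_l(0,t)<\infty$ for all $l$.

Put $s=s_0-t/4$ and $s_1=s_0+t/4$. By (3), $M_k(s,t)<\infty$. If $a_k>0$ and $b_k\ge a_k/2$, then $s_1a_k\le sa_k+tb_k$. If $a_k>0$ and $b_k<a_k/2$, then $s_1a_k\le4s_0|a_k-b_k|$. Therefore
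$$M_k(s_1,0)\le1+M_k(s,t)+\mathbb Ee^{4s_0|a_k-b_k|}<\infty,$$
which is a contradiction. The same argument applies to $-u$, and with the two forms exchanged.

*Step 2: $\mathbb Ee^{za_k}$ has no complex zero.* By Step 1, Lemma 4 applies to $f=(L_1,L_2)$ and $X=\langle u,L_1\rangle$, at any $z_0$. Every source reaches $L_2$, so $m(\{2\})=0$. Since $X$ is independent of $L_2$, we also have $m(\{2\})=m(\emptyset)=\sum_km_k$. Thus every $m_k$ is zero.

*Step 3: $a_k$ is sub-Gaussian.* Let $\operatorname{Var}^{b}$ denote variance under the probability with density $e^{b}/\mathbb Ee^{b}$. Take logarithms in (3) and differentiate twice in $s$ at $(s,t)=(0,1)$. This gives
$$\sum_k\operatorname{Var}^{b_k}(a_k)=\operatorname{Var}\langle u,L_1\rangle=:V.$$
So $\operatorname{Var}^{b_k}(a_k)\le V$ for every $v$.

Fix $k$ and $s\in\mathbb R$, and choose $v_n$ with $B_k^*v_n\to sA_k^*u$. For large $n$, the integrands defining the tilted variance are dominated by $(1+a_k^2)e^{sa_k+\varepsilon\|\xi_k\|/2}$. This is integrable by Step 1 and the Cauchy–Schwarz inequality. Passing to the limit,
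$$\frac{d^2}{ds^2}\log\mathbb Ee^{sa_k}=\operatorname{Var}^{sa_k}(a_k)\le V\qquad\text{for all }s\in\mathbb R.$$

In particular, $a_k$ is light. By Step 2 and Proposition 2, it is Gaussian. Since $u$ was arbitrary, $A_k\xi_k$ is Gaussian, and (F1) completes the proof. ∎

### 3.3 Causal Inference with Hidden Confounders

Let the noise functions $h_i\in\mathscr H_i$ and finitely many hidden functions $g_l$ be mutually independent. Consider the model
$$f_i=\sum_{j\ne i}T_{ij}f_j+\sum_lC_{il}g_l+h_i,\qquad i=1,\dots,p. \tag{4}$$
Its graph has the arrows $h_i\to f_i$, the arrows $f_j\to f_i$ with $T_{ij}\ne0$, and the arrows $g_l\to f_i$ with $C_{il}\ne0$. Cycles are allowed, provided that $I-T$ is invertible. The number of hidden functions, their spaces and their distributions are unknown.

Solving (4) expresses $f$ as a mixture of sources. We number them so that $\xi_j=h_j$ for $j\le p$, followed by the $g_l$. The coefficient $A_{ik}$ is the total effect of $\xi_k$ on $f_i$. Call the model **admissible** if:

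1. every $h_i$ is non-Gaussian;
2. $A_{ik}$ is injective when a directed path leads from $\xi_k$ to $f_i$, and is zero otherwise.

For scalars, condition 2 is the usual faithfulness assumption. Some such condition is necessary. Otherwise one could add independent data generated by two different graphs and call either summand a hidden function.

**Theorem 6 (Causal identifiability).** *Let $f$ be light and follow an admissible model.*

*(i) For $i\ne j$, the function $f_j$ is not an ancestor of $f_i$ if and only if there are $u\in\mathscr H_j$ and $z\in\mathbb C$ such that*
$$\mathbb E\big[e^{z\langle u,f_j\rangle}\mid f_i\big]=0\quad\text{almost surely.} \tag{5}$$

*(ii) All admissible models for the distribution of $f$ have the same ancestral relations among $f_1,\dots,f_p$. They also have the same family of nonempty reaches of non-Gaussian sources.*

*(iii) Consider two such models that are acyclic and in which $\langle w,h_i\rangle$ is non-Gaussian for all $i$ and all $w\ne0$. Suppose that, in the first model, no hidden function has the same reach as $h_j$. Then the total effects $A_{1j},\dots,A_{pj}$ agree in the two models. If this holds for every $j$, all the operators $T_{ij}$ agree.*

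**Proof.** (i) By Lemma 4, equation (5) holds exactly when $\mathbb Ee^{z\langle u,A_{jk}\xi_k\rangle}=0$ for some source $k$ that does not reach $i$. If $f_j$ is an ancestor of $f_i$, every such source has $A_{jk}=0$, so (5) fails.

Otherwise $h_j$ does not reach $i$. By (F1), some projection $\langle u,A_{jj}h_j\rangle$ is non-Gaussian. It is light, being an independent summand of $\langle u,f_j\rangle$. Proposition 2 supplies the zero $z$.

(ii) Criterion (5) depends only on the distribution of $f$, which proves the first claim. For the second, put $n_S(u,z_0)=\sum_{k:S_k=S}m_k$. Equation (2) reads $m(R)=\sum_{S\subseteq R^c}n_S$. By Möbius inversion, the distribution of $f$ determines every $n_S(u,z_0)$. It therefore determines
$$\mathcal N_S=\{u:n_S(u,z)=0\text{ for all }z\}=\{u:\langle u,A_k\xi_k\rangle\text{ is Gaussian whenever }S_k=S\},$$
where the equality follows from Proposition 2. By (F1), a nonempty $S$ is the reach of a non-Gaussian source exactly when $\mathcal N_S$ is not the whole space.

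(iii) Mark the second model by tildes. By (ii), $h_j$ and $\tilde h_j$ have the same reach $S$. In an acyclic graph, different noise functions have different reaches. So $h_j$ is the only source of the first model with reach $S$, and
$$\ker A_j^*=\mathcal N_S\subseteq\ker\tilde A_j^*.$$
Acyclicity also gives $A_{jj}=\tilde A_{jj}=I$. For $i\ne j$ and $v\in\mathscr H_i$, let $u$ have entry $v$ in position $i$, entry $-A_{ij}^*v$ in position $j$, and zeros elsewhere. Then $u\in\ker A_j^*$, and hence $\tilde A_{ij}^*v=A_{ij}^*v$. Finally, $(A_{ij})_{i,j\le p}=(I-T)^{-1}$ determines $T$. ∎

Reading ancestors from reaches, and the graphical condition in (iii), follow the scalar analysis of Salehkaleybar et al. (2020). There the reaches come from overcomplete independent component analysis. Here Lemma 4 takes its place.

The tail condition concerns only the observed distribution. Moreover, parts (i) and (ii) remain true if the light observations are $H_if_i+e_i$, where the $H_i$ are unknown injective filters and $(e_1,\dots,e_p)$ is an independent Gaussian error with arbitrary covariance. Indeed, $H_iA_{ik}$ is again zero or injective, and the error contributes a nonvanishing factor to $\Phi$ in Lemma 4.

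## 4 Limits of Identifiability

We now show that both tail conditions are sharp. The two counterexamples share one construction, in which two hidden functions take turns. At each step, one of them copies an earlier coordinate of itself into every observed function. These copies make its effects injective. The other adds a random *mask* that conceals the copy and, with high probability, leaves all earlier coordinates unchanged.

### 4.1 Two Hidden Functions

Fix $p\ge2$. Let $\mathbb X=(\mathbb R^p)^{\mathbb N}$ and $\mathbb X_n=(\mathbb R^p)^n$, with $\mathbb X_0=\{0\}$. For $x\in\mathbb X$, call $x_n=(x_{n1},\dots,x_{np})$ its $n$th *level*. Put $\mathbf 1=(1,\dots,1)\in\mathbb R^p$. All congruences are modulo 2.

Set $\chi_1=0$. For $n\ge2$, choose a coordinate functional $\chi_n(x)=x_{mi}$ with $m<n$, in such a way that every coordinate is chosen for infinitely many even $n$ and infinitely many odd $n$. For $l\in\{0,1\}$, define $J_{ln}:\mathbb X_{n-1}\to\mathbb X_n$ by
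$$J_{ln}x=\begin{cases}(x,\chi_n(x)\mathbf 1),&n\equiv l,\\ (x,0),&n\not\equiv l.\end{cases}$$
For $x\in\mathbb X_n$, let $E_lx\in\mathbb X$ be the extension obtained by applying $J_{l,n+1},J_{l,n+2},\dots$ in turn. Each added coordinate is either zero or a fixed coordinate of $x$.

Take positive weights with $c_1\le1/2$ and $c_{n+1}\le c_n/2$. Let $\mathscr K_l$ be the set of $x\in\mathbb X$ for which
$$\|x\|_l^2=\sum_nc_n^2|x_n|^2+\sum_{n\equiv l}|x_n-\chi_n(x)\mathbf 1|^2 \tag{6}$$
is finite. Define $R_{il}:\mathscr K_l\to\ell^2$ by $R_{il}x=(c_n^2x_{ni})_{n\ge1}$, and put $R_l=(R_{1l},\dots,R_{pl})$.

The masks are independent random vectors $\zeta_n\in\mathbb X_n$, $n\ge1$. Let $V_n$ be the maximum norm of $\zeta_n$, and let $U_n$ be the maximum norm of its first $n-1$ levels. The hidden functions are
$$g_l=\sum_{n\not\equiv l}E_l\zeta_n,\qquad l=0,1. \tag{7}$$

**Lemma 7.** *Each $\mathscr K_l$ is a separable Hilbert space on which the coordinates are continuous. Each $R_{il}$ is Hilbert–Schmidt and injective, with dense range. If $\sum_n(nU_n+c_nV_n)<\infty$ almost surely, then (7) defines independent random functions $g_l\in\mathscr K_l$, and*
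$$\|g_l\|_l\le2\sqrt p\sum_n(nU_n+c_nV_n),\qquad\|R_0g_0+R_1g_1\|\le\sqrt p\sum_n(U_n+2c_nV_n). \tag{8}$$

**Proof.** We have $c_n|x_{ni}|\le\|x\|_l$. So the coordinates are continuous, and (6) identifies $\mathscr K_l$ with a closed subspace of $\ell^2\oplus\ell^2$. The $n$th row of $R_{il}$ has norm at most $c_n$, so $R_{il}$ is Hilbert–Schmidt.

If $R_{il}x=0$, then (6) gives $\sum_{n\equiv l}\chi_n(x)^2<\infty$. Every coordinate of $x$ occurs infinitely often in this sum, so $x=0$. If $x\in\mathbb X_n$ is the unit vector at position $(m,i)$, then $R_{il}E_lx$ tends to $c_m^2$ times the $m$th unit vector of $\ell^2$ as $n\to\infty$. So the range is dense.

Finally, let $x=E_l\zeta_n$ with $n\not\equiv l$. Its coordinates are bounded by $U_n$ before level $n$ and by $V_n$ from level $n$ on. Hence $\sum_mc_m|x_m|\le\sqrt p\,(U_n+2c_nV_n)$. Only levels before $n$ contribute to the second sum in (6), each by at most $(2\sqrt p\,U_n)^2$. These bounds give absolute convergence in (7), and they give (8). The two functions are independent because they use disjoint sets of masks. ∎

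Let $g_l^n\in\mathbb X_n$ consist of the first $n$ levels of the sum (7) restricted to $\zeta_1,\dots,\zeta_n$. Then
$$g_l^n=J_{ln}g_l^{n-1}+1_{\{n\not\equiv l\}}\zeta_n,\qquad W^n:=g_0^n+g_1^n. \tag{9}$$
Under the condition of Lemma 7, each coordinate of $W^n$ converges almost surely to the corresponding coordinate of $g_0+g_1$. The recursion (9) does not involve the weights, so we may choose the masks first and the weights afterwards.

### 4.2 Failure of the Darmois–Skitovich Theorem

Call a probability measure on $\mathbb Z^d$ *regular* if it has an exponential moment and its Fourier transform has no real zero. Let $\pi_\theta$ be the distribution on $\mathbb Z$ proportional to $e^{-\theta|y|}$. Its Fourier transform is positive.

The next lemma makes a signed measure positive by convolution, an idea that appears in Ruzsa and Székely (1983). Here the convolving measure must also be nearly trivial in prescribed coordinates.

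**Lemma 8.** *Let $P$ be regular on $\mathbb Z^d\times\mathbb Z^p$, with first marginal $P_0$. There is $\alpha>0$ with the following property. Take any $\eta\in(0,1)$ and put $\kappa=((1-\eta)\delta_0+\eta\pi_\alpha)^{\otimes d}$. For all sufficiently small $\theta>0$, there is a regular $\tau$ with first marginal $\kappa$ such that*
$$P*\tau=(P_0*\kappa)\otimes\pi_\theta^{\otimes p}.$$

**Proof.** The function $\hat P_0(u)/\hat P(u,v)$ is periodic and real analytic. It is therefore the transform of a real signed measure $\sigma$ satisfying, for some $\alpha>0$,
$$\sum_{x,y}|\sigma(x,y)|e^{\alpha(|x|_1+|y|_1)}<\infty.$$
Since $\hat\sigma(u,0)=1$, the first marginal of $\sigma$ is $\delta_0$.

Write $\pi=\pi_\theta^{\otimes p}$ and put $\tau=(\kappa\otimes\pi)*\sigma$. Taking Fourier transforms verifies the convolution identity, the marginal and the absence of zeros. It remains to check positivity and the exponential moment.

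The function $\kappa(x)$ lies between two positive multiples of $e^{-\alpha|x|_1}$. So $\kappa(x-x')\le Ce^{\alpha|x'|_1}\kappa(x)$, with $C$ independent of $\theta$. Using the marginal of $\sigma$, we obtain
$$\begin{aligned}\left|\frac{\tau(x,y)}{\kappa(x)\pi(y)}-1\right|&=\left|\sum_{x',y'}\sigma(x',y')\frac{\kappa(x-x')}{\kappa(x)}\left(\frac{\pi(y-y')}{\pi(y)}-1\right)\right|\\&\le C\sum_{x',y'}|\sigma(x',y')|\,e^{\alpha|x'|_1}\big(e^{\theta|y'|_1}-1\big).\end{aligned}$$
The bound does not depend on $(x,y)$, and it tends to zero with $\theta$ by dominated convergence. For small $\theta$, we therefore have $0\le\tau\le2\,\kappa\otimes\pi$. ∎

**Theorem 9.** *Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Psi(x)=o(x)$, and let $p\ge2$. On any infinite-dimensional Hilbert space, there are independent non-Gaussian random functions $g_0,g_1$ and injective Hilbert–Schmidt operators $R_{il}$ with dense range such that:*

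- *$\mathbb Ee^{\Psi(\|g_l\|)}<\infty$ for $l=0,1$;*
- *the forms $L_i=R_{i0}g_0+R_{i1}g_1$, $i=1,\dots,p$, are mutually independent.*

**Proof.** All infinite-dimensional separable Hilbert spaces are isometric, so we may use the spaces of Section 4.1. Replace $\Psi$ by the infimum of the affine functions that dominate $\Psi(x)+\sqrt x$, and subtract the value at $0$. We may thus assume that $\Psi$ is continuous, concave and unbounded, with $\Psi(0)=0$. In particular, it is subadditive.

We choose regular masks so that every $W^n$ has independent coordinates. Start with $\zeta_1\sim\pi_1^{\otimes p}$. At step $n\ge2$, let $P$ be the distribution of $J_{0n}g_0^{n-1}+J_{1n}g_1^{n-1}$. It is a convolution of integer linear images of the earlier masks, so it is regular. Its marginal on $\mathbb X_{n-1}$ is the distribution of $W^{n-1}$, which is a product measure. Take $\zeta_n\sim\tau$ from Lemma 8. Then $W^n\sim P*\tau$ again has independent coordinates.

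In Lemma 8, $\alpha$ is fixed before $\eta$. Since $\Psi(x)=o(x)$, we can choose $\eta$ so small that
$$\mathbb Ee^{\Psi(2\sqrt p\,nU_n)}<1+2^{-n}.$$
This also holds for $n=1$, where $U_1=0$. Each $V_n$ has an exponential moment. By dominated convergence, we can then choose the weights so small that
$$\mathbb Ee^{\Psi(2\sqrt p\,(nU_n+c_nV_n))}<1+2^{-n}.$$
Subadditivity and independence give
$$\mathbb E\exp\Psi\Big(2\sqrt p\sum_n(nU_n+c_nV_n)\Big)\le\prod_n(1+2^{-n})<\infty.$$
So Lemma 7 applies, and (8) gives the moment bound.

Independence passes to almost sure limits, so all coordinates of $g_0+g_1$ are independent. The forms $L_i$ use disjoint sets of these coordinates and are therefore independent.

Finally, the coordinate $x_{11}$ of each $g_l$ is integer-valued. It is nonconstant, because it has a nonconstant independent summand coming from $\zeta_1$ or $\zeta_2$. Hence neither $g_l$ is Gaussian. ∎

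For nondecreasing concave $\Psi$, Theorems 5 and 9 give a dichotomy. The D-S theorem for injective operators holds for all sources with $\mathbb Ee^{\Psi(\|\xi\|)}<\infty$ if and only if $\lim_{x\to\infty}\Psi(x)/x>0$. In particular, finite moments of all orders do not suffice.

### 4.3 One Distribution for All Causal Graphs

The second mask uses the fact that a probability measure can have a signed Lévy measure (see Lindner et al., 2018).

**Lemma 10.** *Let $\rho_1,\dots,\rho_r$ be finite signed measures on $\mathbb R^d\times\mathbb R^p$ whose first marginals vanish. Let $\nu_N$ be the uniform distribution on $\{0\}\times[0,N]^p$. Put*
$$\bar\rho=\sum_j|\rho_j|,\qquad\omega_N=\sum_j|\nu_N*\rho_j|,$$
*and let $\tau$ be the probability measure proportional to $\nu_N+\omega_N*\exp(2\bar\rho)$. Then $\|\omega_N\|\to0$ as $N\to\infty$, and every $\tau*\exp(\rho_j)$ is a probability measure. These measures and $\tau$ are all bounded above by*
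$$\nu_N+2\,\omega_N*\exp(3\bar\rho). \tag{10}$$

**Proof.** Because the first marginal vanishes,
$$\nu_N*\rho_j=\int\big(\nu_N*\delta_{(x,y)}-\nu_N*\delta_{(x,0)}\big)\,\rho_j(dx,dy).$$
The integrand has norm at most $2\min(1,|y|_1/N)$. Hence $\|\omega_N\|\to0$.

Next,
$$\nu_N*\exp(\rho_j)-\nu_N=(\nu_N*\rho_j)*\sum_{k\ge0}\frac{\rho_j^{*k}}{(k+1)!},$$
and the variation of this measure is at most $\omega_N*\exp(\bar\rho)$. Also $\bar\rho\le2\bar\rho+\rho_j\le3\bar\rho$, and $\exp$ is monotone on positive measures. Therefore
$$\nu_N\le\big(\nu_N+\omega_N*\exp(2\bar\rho)\big)*\exp(\rho_j)\le\nu_N+2\,\omega_N*\exp(3\bar\rho).$$
The total mass of $\rho_j$ is zero, so that of $\exp(\rho_j)$ is one. The normalizing mass of $\tau$ is at least one, and the claims follow. ∎

**Theorem 11.** *Let $p\ge2$, and let $\mu$ be any probability distribution on $\mathbb R^{\mathbb N}$. There are weights $w_n>0$ and a single distribution $\mathsf P$ on $(\ell^2)^p$ with the following property. For every directed acyclic graph $G$ on $\{1,\dots,p\}$, the distribution $\mathsf P$ is generated by a model (4) in which:*

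- *$T_{ij}=I$ for the arrows $j\to i$ of $G$, and $T_{ij}=0$ otherwise;*
- *$h_j=(w_ns_{jn})_{n\ge1}$, where each score sequence $(s_{jn})_n$ has distribution $\mu$;*
- *there are two hidden functions, whose total effects are injective Hilbert–Schmidt operators that do not depend on $G$.*

*These models are admissible whenever $\mu$ is non-Gaussian.*

*If the scores are independent Poisson variables with mean one, then for any given $\gamma>0$ the construction can also satisfy*
$$\log\mathbb Ee^{t\|f\|}=O(e^{\gamma t}),$$
*with the norms of all sources having all exponential moments.*

**Proof.** Let $B_G$ be the matrix with entry $1$ at $(i,j)$ for each arrow $j\to i$ of $G$, and zeros elsewhere. Define $Z^G\in\mathbb X$ by
$$Z_n^G=(I-B_G)^{-1}(s_{1n},\dots,s_{pn})^{\top}.$$
Write $Z^G_{\le n}$ for its first $n$ levels and $\phi_n^G$ for their characteristic function. We construct reference masks $\zeta_n$ and, for each $G$, masks $\zeta_n^G$ independent of the scores. The aim is that the resulting hidden functions satisfy
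$$Z^G+g_0^G+g_1^G\ \overset{d}{=}\ g_0+g_1\qquad\text{for every }G. \tag{11}$$

*Step 1: logarithms.* We find finite signed measures $\lambda_n^G$ on $\mathbb X_n$, with $\lambda_0^G=0$, such that the marginal of $\lambda_n^G$ on $\mathbb X_{n-1}$ is $\lambda_{n-1}^G$.

In the Poisson case, let $x^{mj}\in\mathbb X_n$ have the $j$th column of $(I-B_G)^{-1}$ at level $m$ and zeros elsewhere. Put $\lambda_n^G=\sum_{m\le n}\sum_j(\delta_{x^{mj}}-\delta_0)$. Then $Z^G_{\le n}$ has distribution $\exp(\lambda_n^G)$.

In the general case, use continuity and compactness to choose successive radii $r_n>0$, with $r_{n+1}\le r_n/3$, such that no $\phi_n^G$ vanishes on
$$K_n=\{u\in\mathbb X_n:|u_m|_1\le r_m\text{ for all }m\le n\}.$$
Proposition 3 gives $\lambda'$ with $\hat\lambda'=\log\phi_n^G$ on $K_n$. Let $\lambda''$ be its marginal on $\mathbb X_{n-1}$, and put
$$\lambda_n^G=\lambda'+(\lambda_{n-1}^G-\lambda'')\otimes\delta_0.$$
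This measure has the required marginal. By induction, the transform of the correction vanishes on $K_n$, so $\hat\lambda_n^G=\log\phi_n^G$ there.

*Step 2: masks.* For each $G$, define signed measures recursively by $\beta^G_{00}=\beta^G_{10}=0$ and
$$\rho_n^G=-\lambda_n^G-\sum_{l=0}^1(J_{ln})_*\beta^G_{l,n-1},\qquad\beta^G_{ln}=(J_{ln})_*\beta^G_{l,n-1}+1_{\{n\not\equiv l\}}\rho_n^G .$$
Here $(J_{ln})_*$ denotes the image of a measure. Then $\beta^G_{0n}+\beta^G_{1n}=-\lambda_n^G$ for all $n$. Consequently, the marginal of $\rho_n^G$ on $\mathbb X_{n-1}$ vanishes.

Apply Lemma 10 to the finite family $(\rho_n^G)_G$, with a large $N=N_n$, to obtain $\tau_n$. In the general case only, also convolve $\tau_n$ with a distribution on the last level whose transform vanishes for $|u_n|_1>r_n/2$. A product of dilated Fejér densities will do. Take
$$\zeta_n\sim\tau_n,\qquad\zeta_n^G\sim\tau_n*\exp(\rho_n^G).$$
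Write $\mathcal L$ for distribution. Induction on (9) gives $\mathcal L(g_l^{G,n})=\mathcal L(g_l^n)*\exp(\beta_{ln}^G)$, and hence
$$\mathcal L(W^{G,n})*\exp(\lambda_n^G)=\mathcal L(W^n). \tag{12}$$

*Step 3: $Z^G_{\le n}+W^{G,n}$ has the distribution of $W^n$.* In the Poisson case, this is (12). In the general case we use a classical device (Feller, 1971, Chapter XV): two transforms need only agree where a common factor is nonzero. By (12), the transforms of $W^n$ and $W^{G,n}$ have the same zeros. So it suffices to show that the transform of $W^n$ vanishes outside $K_n$.

Let $u\notin K_n$, and let $m$ be the largest index with $|u_m|_1>r_m$. The contribution of $\zeta_m$ to $\langle u,W^n\rangle$ is $\langle u',\zeta_m\rangle$ for some $u'\in\mathbb X_m$. Each coordinate added by $E_l$ is zero or a copy of one coordinate, so
$$|u_m'-u_m|_1\le\sum_{m<k\le n}|u_k|_1\le r_m/2.$$
Thus $|u_m'|_1>r_m/2$, and the factor $\hat\tau_m(u')$ of the transform vanishes.

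*Step 4: the models.* By (10), we can take $N_n$ so large that $\mathbb P(U_n\ne0)\le2^{-n}$ for all the masks at step $n$. Then take $c_n$ so small that each of the finitely many variables $c_nV_n$ and $c_n|s_{jn}|$ exceeds $2^{-n}$ with probability at most $2^{-n}$. By the Borel–Cantelli lemma, Lemma 7 applies. Letting $n\to\infty$ in Step 3 proves (11).

Put $w_n=c_n^2$, so that $h_j\in\ell^2$ almost surely. Define
$$f=(I-T)^{-1}h+R_0g_0^G+R_1g_1^G.$$
This solves (4) with loadings $(I-T)R_l$. By (11), its distribution is that of $R_0g_0+R_1g_1$, which does not depend on $G$. The total effect of $h_j$ on $f_i$ is the identity multiplied by the number of directed paths from $j$ to $i$. Together with Lemma 7, this verifies condition 2 of admissibility.

*Step 5: tails in the Poisson case.* Let $D$ be the largest entry of the matrices $(I-B_G)^{-1}$. Copying does not increase the maximum norm, so every $\rho_n^G$ is supported in $[0,D]^{pn}$. For any mask at step $n$, put $Y_n=\max(U_n,V_n-N_n)$.

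We have $Y_n=0$ on the support of $\nu_N$, and $Y_n\le D(k+1)$ on the support of $\omega_N*\bar\rho^{*k}$. Thus (10) gives
$$\mathbb Ee^{tY_n}\le1+2\|\omega_N\|\exp\big(Dt+3\|\bar\rho\|e^{Dt}\big),\qquad t\ge0.$$
Since $\bar\rho$ does not depend on $N$, a sufficiently large $N_n$ ensures that
$$\log\mathbb Ee^{tY_n}\le e^{-n^2}e^{2Dt}\qquad\text{for all }t\ge0. \tag{13}$$
Indeed, once $\|\omega_N\|\le1/2$, this holds beyond some $t_n$ that does not depend on $N$. On $[0,t_n]$, it holds as soon as $\|\omega_N\|$ is small enough.

Require also that $c_nN_n\le2^{-n}$. By (8), $\|R_0g_0+R_1g_1\|\le2\sqrt p\,(1+\sum_nY_n)$. Independence and (13) give
$$\log\mathbb Ee^{t\|f\|}\le2\sqrt p\,t+e^{4\sqrt pDt}.$$
Multiplying all sources by a small constant makes the right side $O(e^{\gamma t})$.

Likewise, $\|g_l^G\|_l\le2\sqrt p\,(1+\sum_n(n+1)Y_n)$. This has all exponential moments by (13), because $\sum_ne^{-n^2+Cn}<\infty$ for every $C$. The same is true of $\|h_j\|\le\sum_nw_ns_{jn}$. ∎

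Theorem 6 assumes the bound $O(e^{\gamma t})$ for every $\gamma>0$, and Theorem 11 shows that no single $\gamma$ suffices. Its general case shows that prescribing the distribution of the noise scores, even as a bounded one, cannot replace the tail condition. Both counterexamples use hidden functions, so they do not contradict identifiability results that exclude confounding.

## 5 The Procedure

Under confounding, a cause need not be independent of its regression residuals. We therefore test (5) directly, using an integrated conditional moment statistic in the manner of Bierens (1982).

Fix an injective covariance operator $Q_i$ on each $\mathscr H_i$, so that the Gaussian measure $N(0,Q_i)$ has full support. Define $D_{ji}(u,z)\ge0$ by
$$D_{ji}(u,z)^2=\int\Big|\mathbb Ee^{z\langle u,f_j\rangle+\mathrm i\langle v,f_i\rangle}\Big|^2\,N(0,Q_i)(dv).$$
By continuity and (F2), $D_{ji}(u,z)=0$ exactly when (5) holds. For independent observations $f^{(1)},\dots,f^{(n)}$, replacing the expectation by the sample mean gives
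$$\hat D_{ji}(u,z)^2=\frac1{n^2}\sum_{a,b=1}^n\exp\Big(z\langle u,f_j^{(a)}\rangle+\bar z\langle u,f_j^{(b)}\rangle-\tfrac12\big\|Q_i^{1/2}(f_i^{(a)}-f_i^{(b)})\big\|^2\Big).$$

### 5.1 Algorithm

Fix a dense sequence $u_{j1},u_{j2},\dots$ in the unit sphere of each $\mathscr H_j$.

> **Algorithm 1.** For $r=1,\dots,n$:
>
> 1. For all $i\ne j$, compute $\hat\Delta_r(j,i)=\min\{\hat D_{ji}(u_{jk},z):k\le r,\ |z|\le r\}$.
> 2. Form the graph $\hat G_r$ with an arrow $j\to i$ whenever $\hat\Delta_r(j,i)>n^{-1/4}$.
> 3. If $\hat G_r$ is acyclic, output one of its topological orders and stop.
>
> If no $\hat G_r$ is acyclic, output any order.

**Theorem 12.** *Let $f$ be light and follow an acyclic admissible model. With probability $1-O(n^{-1/2})$, Algorithm 1 places every observed function after all its observed ancestors. The implied constant depends on the distribution.*

**Proof.** Define $\Delta_r$ from $D_{ji}$ in the same way, and let $G_r$ have the arrows $j\to i$ with $\Delta_r(j,i)>0$. By Theorem 6(i) and compactness, every $G_r$ contains the ancestral relation.

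The directions $u$ for which $\langle u,h_j\rangle$ is Gaussian form a closed proper subset of the unit sphere. Some $u_{jk}$ lies outside it. The proof of Theorem 6(i) then shows that $G_{r_0}$ equals the ancestral relation for some finite $r_0$.

Fix $i$, $j$, $u$ and $r$. Let $F(z,v)$ be the difference between the sample mean and the expectation of $e^{z\langle u,f_j\rangle+\mathrm i\langle v,f_i\rangle}$. It is entire in $z$. By Cauchy's formula, $\sup_{|z|\le r}|F(z,v)|^2$ is at most four times the average of $|F(\cdot,v)|^2$ over the circle $|z|=2r$. Therefore
$$\mathbb E\sup_{|z|\le r}\big|\hat D_{ji}(u,z)-D_{ji}(u,z)\big|^2\le\frac4n\,\mathbb Ee^{4r|\langle u,f_j\rangle|}.$$

By Markov's inequality and a finite union bound, with probability $1-O(n^{-1/2})$ we have $|\hat\Delta_r-\Delta_r|\le n^{-1/4}$ for all pairs and all $r\le r_0$. For large $n$, this implies $\hat G_r=G_r$ for all $r\le r_0$. The algorithm then stops at an acyclic graph that contains the ancestral relation. ∎

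## 6 Conclusion

For random functions linked by injective operators, what non-Gaussianity can identify depends on the tails. An exponential moment is the threshold for the Darmois–Skitovich theorem (Theorems 5 and 9). Poisson decay is the threshold for identifying ancestral relations under function-valued confounding (Theorems 6 and 11). For lighter tails, a causal order can be estimated consistently without inverting or estimating any operator (Theorem 12).

The results are theoretical. The procedure assumes fully observed curves and has not been tested numerically. Gamma and Laplace noise lie outside Theorem 6, and Theorem 11 shows that handling them requires further assumptions on the hidden functions or on the operators.
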